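\documentclass[aps,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GS}{\mathcal{G}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}

\title{The Parisi order parameter of a single configuration and contraction of the zero-field near-ground states of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Sherrington-Kirkpatrick model for one realization of its Gaussian couplings. At every positive temperature and every field, we prove that the weights of a single Gibbs configuration on the eigenvectors of the coupling matrix follow a deterministic law, up to exceptions of exponentially small Gibbs weight. This law is an explicit and invertible transform of the Parisi order parameter. At zero temperature and zero field it holds for every near-ground state, and it has a version for pairs of such states. Using this version with three real replicas, we show that the top of the zero-field landscape has no topological features of extensive depth. For every $\eps>0$ there is $\delta>0$ such that, with high probability, the set of points of $[-1,1]^N$ with energy within $\delta N$ of the optimum can be contracted to a point while staying within $\eps N$ of the optimum.
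\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}

The free energy of the Sherrington-Kirkpatrick (SK) model \cite{SK} is given by the Parisi formula \cite{Parisi,Guerra,Talagrand}. The order parameter of this formula is usually interpreted as the distribution of the overlap of two configurations, averaged over the couplings. The average is essential, since in the spin-glass phase this distribution fluctuates from sample to sample \cite{MPSTV}. The usual interpretation therefore does not say where the order parameter can be found in one given sample.

Jani\v{s} \cite{Janis} raised this question in his discussion of the theory of Thouless, Anderson, and Palmer (TAP) \cite{TAP}. He argued that a self-averaging free energy should have order parameters that can be identified without an average over the couplings. Working heuristically with real replicas, he also proposed that the phase space does not split into pockets with impenetrable barriers, and he described it as simply connected. We prove a precise counterpart of each proposal, the second one at zero temperature and zero field.

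Let $J$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. For $x,y\in\mathbb R^N$ put
\begin{equation}
H(x)=\tfrac12\,x\cdot Jx+h\sum_i x_i\ ,\qquad R(x,y)=\frac{x\cdot y}N\ ,\qquad \|x\|^2=R(x,x)\ .
\end{equation}
The Gibbs measure on $\Sigma_N=\{-1,1\}^N$ is $G_\beta(\sigma)=e^{\beta H(\sigma)}/Z_\beta$, so ground states maximize $H$. We denote by $F_\beta$ and $F_\infty$ the limits of $(\beta N)^{-1}\ln Z_\beta$ and $N^{-1}\max_{\Sigma_N}H$. The sets of near-optimal points and of near-ground states are
\begin{equation}
\LS_\delta=\{x\in[-1,1]^N: H(x)\ge N(F_\infty-\delta)\}\ ,\qquad \GS_\delta=\LS_\delta\cap\Sigma_N\ .
\end{equation}
The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

Let $\zeta_\beta$ be the Parisi measure and $\gamma_\beta(s)=\beta\zeta_\beta([0,s])$. Let $\gamma_\infty$ be the zero-temperature order parameter. Both are recalled in Sec.~\ref{sec:Parisi}. We define
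\begin{equation}\label{eq:chi}
\chi_\beta(s)=\int_s^1\gamma_\beta(u)\,du\ ,\qquad
\varrho_z(d\lambda)=\frac{1-z^2}{(1-z\lambda+z^2)^2}\,\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda\ .
\end{equation}
For $0\le z<1$ the second formula is a probability measure on $[-2,2]$. We let $\varrho_1$ be the point mass at $2$ and write $\varrho_z(\phi)=\int\phi\,d\varrho_z$.

\begin{theorem}\label{thm:spectral}
Let $\phi:\mathbb R\to\mathbb R$ be continuous and let $\eps>0$.

(a) Let $0<\beta<\infty$ and $h\in\mathbb R$. Then $\chi_\beta\le1$, and there is $c>0$ such that w.h.p.
\begin{equation}\label{eq:law-one}
\Big|R(\sigma,\phi(J)\sigma)-\int_0^1\varrho_{\chi_\beta(s)}(\phi)\,ds\Big|\le\eps
\end{equation}
for all $\sigma$ outside a set of $G_\beta$-measure at most $e^{-cN}$.

(b) Let $h=0$. Then $\chi_\infty\le1$, and there is $\delta>0$ such that w.h.p.\ all $\sigma,\sigma'\in\GS_\delta$ satisfy
\begin{equation}\label{eq:law-two}
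\Big|R(\sigma,\phi(J)\sigma')-\sgn R(\sigma,\sigma')\int_0^{|R(\sigma,\sigma')|}\varrho_{\chi_\infty(s)}(\phi)\,ds\Big|\le\eps\ .
\end{equation}
\end{theorem}

To invert this law, take the Chebyshev polynomials $U_{-1}=0$, $U_0=1$, $U_{k+1}=\lambda U_k-U_{k-1}$. They are orthonormal for the semicircle law, and $\sum_kz^kU_k=(1-z\lambda+z^2)^{-1}$. Multiplying by $z$ and differentiating gives $\varrho_z(U_k)=(k+1)z^k$. Hence
\begin{equation}\label{eq:moments}
\frac{\sigma\cdot U_k(J)\sigma}{(k+1)N}\ \longrightarrow\ \int_0^1\chi_\beta(s)^k\,ds\ .
\end{equation}
These moments determine the monotone function $\chi_\beta$, and with it $\gamma_\beta=-\chi_\beta'$. One matrix and one configuration thus contain the whole order parameter, and its $k$th moment \eqref{eq:moments} costs $k$ multiplications by $J$. The case $k=1$ is the familiar formula for the interaction energy.

\begin{theorem}\label{thm:contract}
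Let $h=0$. For every $\eps>0$ there is $\delta\in(0,\eps)$ such that w.h.p.\ the inclusion $\LS_\delta\subset\LS_\eps$ is homotopic to a constant map.
\end{theorem}

In particular, all near-ground states lie in one component of $\LS_\eps$, and every loop in $\LS_\delta$ bounds a disk in $\LS_\eps$. The same holds for spheres of every dimension, including dimensions that grow with $N$. Two energy levels are needed. For $\eps<F_\infty$ the compact semialgebraic set $\LS_\eps$ is not itself contractible, because $x\mapsto-x$ acts on it without fixed points. The statement also depends on the model. In pure $p$-spin models with even $p\ge4$, an overlap gap separates the near-ground states \cite{CGPR}.

Projections of the spins on the eigenvectors of $J$ were studied heuristically by Dasgupta and Sompolinsky \cite{DS}, and the disorder average of Eq.~\eqref{eq:moments} is what the replica method predicts. P\'erez Castillo \cite{PC} recently proposed a spectral signature of replica-symmetry breaking that uses two replicas. In generic mixtures, the separate $p$-spin energies of one configuration give the moments of the Parisi measure \cite{Pbook}. The SK Hamiltonian has only one such term. A rigorous hierarchical TAP theory for fixed couplings is due to Chen, Panchenko, and Subag \cite{CPS}.

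Theorem~\ref{thm:contract} uses the full support of $d\gamma_\infty$, proved in Refs.~\cite{HBChen,OAIsupport} after Lopatto's theorem at positive temperature \cite{Lopatto}. The closest earlier result on connectivity is Ref.~\cite{OAImix}. It joins sets of appreciable Gibbs weight by chains of short steps and deduces subexponential mixing from a typical start. It does not treat loops or higher spheres. For a physical discussion of the topology of energy landscapes see Ref.~\cite{KD}.

Our proofs borrow three ideas. The law of the couplings given the spins is strongly log-concave, as exploited in Ref.~\cite{OAImix}. Overlaps of coupled systems can be synchronized \cite{Pvector}. Finally, a near-optimal point can be pushed outward by small orthogonal steps \cite{Subag,Montanari,JSS}. The link between our two theorems is a positivity property of the law \eqref{eq:law-two}. It forces each near-ground state to have an essentially unique ancestor at each level of the hierarchy, and the contraction follows these ancestors.

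Section~\ref{sec:Parisi} collects the known results that we use. In Sec.~\ref{sec:SA} we prove that observables of individual configurations are self-averaging. Section~\ref{sec:Replicas} evaluates the spectral observables, proves Theorem~\ref{thm:spectral}, and applies it to three real replicas. Theorem~\ref{thm:contract} is proved in Sec.~\ref{sec:Contraction}, and Sec.~\ref{sec:Conclusions} concludes. The outward continuation is constructed in two appendices.

\section{Parisi solution and the structure of overlaps}\label{sec:Parisi}

For a nondecreasing $\gamma:[0,1)\to[0,\beta]$ let $\Phi$ solve
\begin{equation}\label{eq:PDE}
\Phi_t+\tfrac12\left(\Phi_{xx}+\gamma(t)\Phi_x^2\right)=0\ ,\qquad \Phi(1,x)=\beta^{-1}\ln2\cosh\beta x\ .
\end{equation}
For $\beta=\infty$ the terminal value is $|x|$, and $\gamma$ is required to be integrable. We use the following four facts.

\emph{(F1) Parisi formula} \cite{Guerra,Talagrand,ACunique,ACzero,CHL}. For $\beta\le\infty$, $F_\beta$ is the minimum over $\gamma$ of $\Phi(0,h)-\frac12\int_0^1t\gamma(t)\,dt$. The minimizer $\gamma_\beta$ is unique. For finite $\beta$, $F_\beta$ is differentiable in $h$, since it is convex and is an infimum of functions with second derivative at most $\beta$.

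An overlap array $(S^{ll'})$ satisfies the Ghirlanda-Guerra (GG) identities if, given $(S^{ll'})_{l,l'\le n}$, the entry $S^{1,n+1}$ has the law
\begin{equation}\label{eq:GG}
\frac1n\Big(\mathrm{Law}(S^{12})+\sum_{l=2}^n\delta_{S^{1l}}\Big)\ .
\end{equation}
Such an array is nonnegative and ultrametric \cite{Pultra,Pbook}.

\emph{(F2) Generic perturbation} \cite{Pbook}. Let $\theta>0$ and add $\theta\sum_{p\ge1}2^{-p}H_p$ to $H$, where the $H_p$ are independent centered Gaussian processes with covariance $NR^p$. The overlap array of independent Gibbs samples then converges in law and satisfies the GG identities. The limiting law of one overlap is the Parisi measure $\zeta_\beta^\theta$ of the perturbed model. By continuity of the Parisi functional and uniqueness of its minimizer, $\zeta^\theta_\beta\to\zeta_\beta$ as $\theta\to0$. A union bound shows that the perturbation is w.h.p.\ at most $\theta N$ in absolute value.

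\emph{(F3) Synchronization} \cite{Pvector}. Restrict $\nu$ real replicas $(\sigma^1,\dots,\sigma^\nu)$ to the set where their Gram matrix has a prescribed value, which may depend on $N$. Give them the energy $\sum_aH(\sigma^a)$. For independent Gibbs samples, labeled by $l$, define $\nu\times\nu$ blocks
\begin{equation}
Q^{ll'}_{ab}=R\big(\sigma^a(l),\sigma^b(l')\big)\ .
\end{equation}
There is an independent centered Gaussian perturbation of the energy, of variance $o(N)$, for which the blocks converge in law along a subsequence to an array of the following form. The traces $S^{ll'}=\Tr Q^{ll'}$ satisfy the GG identities, and $Q^{ll'}=\pi(S^{ll'})$ for $l\ne l'$. Here $\pi$ is a deterministic nondecreasing Lipschitz path of positive semidefinite matrices. Positivity of the whole array gives $Q^{12}\preceq Q^{11}$.

\emph{(F4) Zero temperature and zero field} \cite{CHL,ACZ,HBChen}. These statements are collected in Theorem~1.3, Remark~1.5, and Sec.~3.1 of Ref.~\cite{HBChen}. The function $\gamma_\infty$ is continuous and strictly increasing, and $\gamma_\beta\to\gamma_\infty$ on $[0,1)$. The corresponding $\Phi$ is even in $x$, satisfies $\Phi\ge|x|$ and $\Phi_{xx}>0$, and has $\Phi_x(t,\pm\infty)=\pm1$. Its $x$-derivatives are bounded and continuous on $[0,t_*]\times\mathbb R$ for every $t_*<1$. If
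\begin{equation}
dY_t=\gamma_\infty(t)M_t\,dt+dW_t\ ,\qquad Y_0=0\ ,\qquad M_t=\Phi_x(t,Y_t)\ ,
\end{equation}
then $dM_t=\Phi_{xx}(t,Y_t)\,dW_t$ and $\E M_t^2=t$. Consequently $\E\,\Phi_{xx}(t,Y_t)^2=1$.

In the setting of (F4) we put
\begin{equation}
\mu_t=\mathrm{Law}(M_t)\ ,\qquad e(t)=\int_0^t\E\,\Phi_{xx}(s,Y_s)\,ds\ .
\end{equation}
It\^o's formula gives
\[
\E[\Phi(t,Y_t)-Y_tM_t]=\Phi(0,0)-\frac12\int_0^ts\gamma_\infty(s)\,ds-e(t)\ .
\]
By convexity the left side lies in $[0,\Phi(t,0)]$, and $\Phi(t,0)\to0$ as $t\to1$. Therefore
\begin{equation}\label{eq:e1}
\lim_{t\to1}e(t)=F_\infty\ .
\end{equation}

Statements that hold w.h.p.\ will include the event $\|J\|_{\rm op}\le3$. On it, $H/N$ is $(3+|h|)$-Lipschitz on the cube. We write $\mathsf h(p)=-p\ln p-(1-p)\ln(1-p)$, and $\langle\cdot\rangle$ denotes a Gibbs average.

\section{Self-averaging of individual configurations}\label{sec:SA}

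The law of the model is invariant under permutations of sites and, if $h=0$, under signed permutations. Fix one of these groups, acting by matrices $O$. An \emph{observable} is a function $b(\underline\sigma,J)$ of $\underline\sigma\in\Sigma_N^\nu$ such that $b(O\underline\sigma,OJO^T)=b(\underline\sigma,J)$. We require it to be $K$-Lipschitz in $J$ for the Frobenius norm $\|\cdot\|_F$, with $K$ independent of $N$.

\begin{lemma}\label{lem:SA}
For every observable and every $\beta<\infty$ there are deterministic numbers $b_\Orb$, indexed by the orbits $\Orb\subset\Sigma_N^\nu$, such that for every $\eps>0$, w.h.p.,
\begin{equation}\label{eq:SA}
G_\beta^{\otimes\nu}\left(|b-b_{\Orb(\underline\sigma)}|>\eps\right)\le e^{-N\eps^2/(5K^2)}\ .
\end{equation}
\end{lemma}

\begin{proof}
Draw $J$, and then draw $\underline\sigma$ from $G_\beta^{\otimes\nu}$. Given $\underline\sigma$, the matrix $J$ has density proportional to
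\[
\exp\Big\{-\frac N4\|J\|_F^2+\beta\sum_aH(\sigma^a)-\nu\ln Z_\beta\Big\}\ .
\]
The second term is affine in $J$, and $\ln Z_\beta$ is convex. By the Bakry-\'Emery criterion \cite{Ledoux}, $b$ differs from its conditional mean by more than $\eps$ with probability at most $2e^{-N\eps^2/(4K^2)}$. By symmetry this mean depends only on the orbit. Markov's inequality gives Eq.~\eqref{eq:SA}.
\end{proof}

The rate in Eq.~\eqref{eq:SA} does not depend on $\beta$. This lets us remove the exceptional set at zero temperature.

\begin{lemma}\label{lem:zero}
Let $h=0$ and $\eps>0$. Each of the following holds w.h.p.\ for sufficiently small $\delta$.

(a) $|\GS_\delta|\le e^{\eps N}$.

(b) For a given observable, $|b-b_{\Orb(\underline\sigma)}|\le\eps$ on all of $\GS_\delta^\nu$, with suitable deterministic $b_\Orb$.

(c) Every $x\in\LS_\delta$ is at distance less than $\eps$ from $\GS_\eps$.
\end{lemma}

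\begin{proof}
Gaussian integration by parts gives $\frac\beta2\E\langle1-R^2\rangle=\E\langle H\rangle/N\le1+o(1)$, where $R$ is the overlap of two samples. Thus, for $\beta\ge6$ and large $N$, we have $G_\beta^{\otimes2}(1-|R|\le6/\beta)\ge1/4$ with probability at least $1/4$. A configuration has at most $2e^{N\mathsf h(3/\beta)}$ partners with such an overlap. On this event, therefore, $\max G_\beta\ge\frac18e^{-N\mathsf h(3/\beta)}$.

Since $-N^{-1}\ln\max G_\beta\to\beta(F_\beta-F_\infty)$ in probability, we obtain $\beta(F_\beta-F_\infty)\le\mathsf h(3/\beta)$. Hence w.h.p.\ every $\sigma\in\GS_\delta$ has
\[
G_\beta(\sigma)\ge\exp\{-N[\mathsf h(3/\beta)+2\beta\delta]\}\ .
\]
The bracket is as small as we wish if we take $\beta$ large and then $\delta$ small. This proves (a). It also proves (b), because a single tuple in $\GS_\delta^\nu$ then outweighs the entire exceptional set of Lemma~\ref{lem:SA}.

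For (c), draw independent spins with means $x_i$. Uniformly in $x$, the difference $H(\sigma)-H(x)$ has mean $o(N)$ and variance $O(N)$. So $\sigma\in\GS_{2\delta}$ with probability $1-o(1)$. The entropy of $\sigma$ is then at most $\ln|\GS_{2\delta}|+o(N)$, while it is at least $N(1-\|x\|^2)\ln2$. By (a), $\|x-\sgn x\|^2\le1-\|x\|^2$ is small when $\delta$ is small. The Lipschitz bound on $H$ completes the proof.
\end{proof}

\section{Real replicas and the spectrum of the couplings}\label{sec:Replicas}

\subsection{Hierarchical evaluation of Chebyshev polynomials}

Consider a system as in (F3), or as in (F2) with $\nu=1$ and $\pi(s)=s$. We compute the blocks
\[
(B_k^{ll'})_{ab}=R\big(\sigma^a(l),U_k(J)\sigma^b(l')\big)\ .
\]

We first discretize the limiting array. Partition the convex hull of the support of $S^{12}$ by points $s_0<\dots<s_{r-1}$, with $s_0$ its minimum. For $p<r$ let $e_p^{ll'}$ be the indicator that $l=l'$ or $S^{ll'}\ge s_p$. Let $e_r^{ll'}$ be the indicator that $l=l'$. By ultrametricity these are nested equivalence relations. Set
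\[
a_0=\pi(s_0)\ ,\qquad a_p=\pi(s_p)-\pi(s_{p-1})\ ,\qquad a_r=Q^{11}-\pi(s_{r-1})\ ,\qquad y_p=\beta\,\mathbb P(e_p^{12}=0)\ .
\]
Then $a_p\succeq0$, $\sum_p\Tr a_p=\nu$, and $0=y_0<y_1\le\dots\le y_r=\beta$. The array $\widetilde Q=\sum_pa_pe_p$ tends to $Q$ uniformly as the mesh tends to zero. Define
\begin{equation}\label{eq:Delta}
X_p=\sum_{j\ge p}y_ja_j\ ,\qquad X_{r+1}=0\ ,\qquad \Delta_p(f)=\frac{f(X_p)-f(X_{p+1})}{y_p}\ .
\end{equation}
For $p=0$ the quotient means the derivative of the matrix function $f$ at $X_1$ in the direction $a_0$.

\begin{lemma}\label{lem:cycle}
For continuous $\psi$, for $l\in\{1,2\}$, and for $f(x)=x^{k+1}$,
\begin{equation}\label{eq:cycle}
\lim_{N\to\infty}\E\big\langle\psi(S^{12})B_k^{1l}\big\rangle
=\lim_{{\rm mesh}\to0}\E\Big[\psi(S^{12})\sum_p\Delta_p(f)\,e_p^{1l}\Big]\ .
\end{equation}
Moreover, $X_1\to\beta(Q^{11}-\E Q^{12})$ as the mesh tends to zero, and this limit is $\preceq I$.
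\end{lemma}

\begin{proof}
Let $\Psi$ be a bounded matrix-valued function of the samples $1,\dots,n$, and let $l,l'\le n$. We integrate by parts the first factor $J$ in $JU_k(J)$, using
\[
\E\,J_{ij}\varphi(J)=N^{-1}\,\E\,\partial_V\varphi(J)\ ,\qquad V=E_{ij}+E_{ji}\ ,
\]
where $E_{ij}$ are the matrix units.

We have $\partial_VU_k=\sum_{u+v=k-1}U_uVU_v$. The derivative of $U_k$ therefore replaces $JU_k$ by
\[
\sum_{u+v=k-1}\left[(N^{-1}\Tr U_u)\,U_v+N^{-1}U_uU_v\right]\ .
\]
By the semicircle law this is $U_{k-1}$, up to an error whose operator norm tends to zero in mean. It is canceled by the second term of $U_{k+1}=JU_k-U_{k-1}$. The derivative of the Gibbs weights remains, and $\partial_VH(\sigma)=\sigma_i\sigma_j$. Hence
\begin{equation}\label{eq:recursion}
\E\big\langle\Psi B_{k+1}^{ll'}\big\rangle=\beta\,\E\Big\langle\Psi\Big(\sum_{j=1}^nQ^{lj}B_k^{jl'}-n\,Q^{l,n+1}B_k^{n+1,l'}\Big)\Big\rangle+o(1)\ .
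\end{equation}

Since $B_0=Q$, iteration expresses the left side of Eq.~\eqref{eq:cycle} as the mean of $\psi$ times a fixed polynomial in the limiting blocks. We may replace $Q$ by $\widetilde Q$ in this polynomial, with an error that vanishes with the mesh. We then integrate out the added samples in reverse order. Each integration is the product
\[
(A*A')^{ll'}=\beta\,\E\Big[\sum_{j=1}^nA^{lj}A'^{\,jl'}-nA^{l,n+1}A'^{\,n+1,l'}\ \Big|\ (S^{ij})_{i,j\le n}\Big]\ .
\]

For $p\le p'$ we have $e_p^{lj}e_{p'}^{jl'}=e_p^{ll'}e_{p'}^{jl'}$. Suppose that $m$ of the first $n$ labels lie in the $p'$-class of $l'$. By Eq.~\eqref{eq:GG}, the label $n+1$ joins this class with probability $(m-y_{p'}/\beta)/n$. The same argument applies with the factors exchanged, so
\begin{equation}
e_p*e_{p'}=y_{\max(p,p')}\,e_{\min(p,p')}\ .
\end{equation}
This is the multiplication rule of Parisi matrices \cite{MP}, here with matrix coefficients.

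For each $p$, the map $\sum_ja_je_j\mapsto\sum_{j\ge p}y_ja_j$ turns $*$ into the matrix product. It sends $\widetilde Q^{*(k+1)}$ to $X_p^{k+1}$. Thus the coefficient of $e_p$ in $\widetilde Q^{*(k+1)}$ is $\Delta_p(f)$ whenever $y_p\ne0$. The coefficients are polynomials in $y_0$, and the case $p=0$ follows by letting $y_0\to0$. This proves Eq.~\eqref{eq:cycle}.

Finally, $X_1=\beta(Q^{11}-\E\widetilde Q^{12})$. Since $0\preceq X_{p+1}\preceq X_p$ and $y_p\le\beta$, we have $\sum_p\Tr\Delta_p(f)\ge\beta^{-1}\Tr X_1^{k+1}$. On the other hand, $\E\|U_k(J)\|_{\rm op}\to k+1$. Equation~\eqref{eq:cycle} with $\psi=1$ and $l=1$ therefore gives $\Tr(\lim X_1)^{k+1}\le\beta\nu(k+1)$ for all $k$. Hence $\lim X_1\preceq I$.
\end{proof}

In the scalar case (F2), put $s_{-1}=0$ and $s_r=1$. Then $X_p=\widetilde\chi(s_{p-1})$, where $\widetilde\chi$ is built as in Eq.~\eqref{eq:chi} from the law of $\widetilde Q^{12}$. It follows that $\Delta_p(f)=\int_{s_{p-1}}^{s_p}f'(\widetilde\chi(s))\,ds$. Writing $\chi_\beta^\theta$ for the function built from $\zeta^\theta_\beta$, we obtain
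\begin{subequations}
\begin{align}
\lim_N\E\langle B_k^{11}\rangle&=(k+1)\int_0^1\chi_\beta^\theta(s)^k\,ds\ ,\label{eq:mean-one}\\
\lim_N\E\langle\psi(Q^{12})B_k^{12}\rangle&=(k+1)\int\psi(u)\int_0^u\chi^\theta_\beta(s)^k\,ds\ \zeta^\theta_\beta(du)\ .\label{eq:mean-two}
\end{align}
\end{subequations}
The last assertion of the lemma gives $\chi_\beta^\theta\le1$, and hence $\chi_\beta\le1$.

\subsection{Proof of Theorem~\ref{thm:spectral}}

By polynomial approximation on $[-3,3]$, it suffices to treat a bounded Lipschitz $\phi$ that equals $U_k$ there. For symmetric matrices,
\begin{equation}\label{eq:HS}
\|\phi(A)-\phi(A')\|_F\le\|\phi\|_{\rm Lip}\|A-A'\|_F\ .
\end{equation}
Thus $b=R(\sigma,\phi(J)\sigma')$ is an observable. It is also Lipschitz in $\sigma$ and $\sigma'$.

\emph{Part (a).} Take $\sigma'=\sigma$ and the permutation group, whose orbits are labeled by the magnetization per spin. Lemma~\ref{lem:SA} gives an exceptional set $\mathcal E$ of weight at most $e^{-c_0N}$. Call an orbit central if its magnetization is within $w$ of $\partial_hF_\beta$. By (F1) and the exponential Chebyshev inequality, the other orbits have exponentially small total weight, w.h.p.

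Let $\Orb_0$ be the heaviest orbit. It is central, and $G_\beta(\Orb_0\setminus\mathcal E)\ge1/(2N+2)$. Flipping at most $wN$ spins maps $\Orb_0$ into any other central orbit $\Orb$. Such a map moves points by at most $2\sqrt w$, changes their weights by a factor $e^{O(\sqrt w)N}$, and has fibers of size at most $e^{N\mathsf h(w)}$. For small $w$ the image of $\Orb_0\setminus\mathcal E$ is therefore too heavy to lie in $\mathcal E$. It follows that $|b_\Orb-b_{\Orb_0}|\le3\eps$.

For large $N$, the deterministic numbers $b_\Orb$ of central orbits thus differ by at most $6\eps$. Let $b_N$ be one of them. For some $c>0$ we have w.h.p.
\[
G_\beta(|b-b_N|>7\eps)\le e^{-cN}\ .
\]
The perturbed Gibbs measure of (F2) is w.h.p.\ at most $e^{2\beta\theta N}G_\beta$. If $2\beta\theta<c$, its mean of $b$ is therefore within $7\eps+o(1)$ of $b_N$. We use Eq.~\eqref{eq:mean-one} and let $\theta\to0$. This proves (a) with $15\eps$ in place of $\eps$, which suffices.

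\emph{Part (b).} By (F4) and the bound $\chi_\beta\le1$, there is a sequence $\beta\to\infty$ along which $\chi_\beta\to\bar\chi=\chi_\infty+c_*$ on $[0,1)$. Here $c_*\ge0$ is a constant and $\bar\chi\le1$. We first prove Eq.~\eqref{eq:law-two} with $\bar\chi$. Since we may replace $\sigma'$ by $-\sigma'$, it is enough to consider nonnegative overlaps.

Under signed permutations, the orbits of pairs are labeled by the overlap $t$. Lemma~\ref{lem:zero}(b) provides $\delta$ and numbers $b_t$. Choose $w\le\eps/(k+1)$ so small that flipping at most $wN$ spins maps $\GS_{\delta/2}$ into $\GS_\delta$ and changes $b$ by at most $\eps$. Let $I\subset[0,1]$ be an interval of length $w$. A pair in $\GS_{\delta/2}$ with overlap in $I$ can be moved in this way to any attainable overlap $t\in I$. It therefore satisfies $|b-b_t|\le2\eps$ for all such $t$.

Take a nonzero continuous $\psi\ge0$ supported inside $I$. For large $\beta$ and small $\theta$, (F4) gives $\int\psi\,d\zeta^\theta_\beta>0$, and samples of the perturbed measure lie in $\GS_{\delta/2}$ w.h.p. Equation~\eqref{eq:mean-two} then shows that, for large $N$,
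\[
\Big|b_t-(k+1)\int_0^t\bar\chi(s)^k\,ds\Big|\le4\eps\qquad(t\in I)\ .
\]
Finitely many intervals cover $[0,1]$, so Eq.~\eqref{eq:law-two} holds with $\bar\chi$.

It remains to show that $c_*=0$. Fix a small $p>0$. By the preceding paragraph, for every $\delta$ the set $\GS_\delta$ contains, with probability bounded away from zero, pairs with overlap as close to $1-2p$ as we wish. Put $v=\sigma-\sigma'$. The case $k=1$ gives, up to an arbitrarily small error,
\[
R(v,Jv)=4\int_{1-2p}^1\bar\chi(s)\,ds\ge8pc_*\ .
\]
There are at most $e^{N[\mathsf h(p)+p\ln2]}$ vectors in $\{0,\pm2\}^N$ with $pN$ nonzero entries. For each of them $R(v,Jv)$ is Gaussian with variance $32p^2/N$. A union bound gives $c_*^2\le\mathsf h(p)+p\ln2$. Letting $p\to0$ finishes the proof.\hfill$\square$

\subsection{Three real replicas}

We need ultrametricity for all triples of near-ground states. Theorems on typical Gibbs samples \cite{Pultra,AL} do not give this. A positive cost for violating ultrametricity was predicted in Ref.~\cite{FPV}, while in the spherical two-spin model there is no such cost \cite{PT}. We obtain what we need by comparing Eqs.~\eqref{eq:law-two} and~\eqref{eq:cycle}.

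\begin{proposition}\label{prop:three}
Let $h=0$. For every $\eps>0$ there is $\delta>0$ such that w.h.p.\ all $\sigma^1,\sigma^2,\sigma^3\in\GS_\delta$ with
$u=\min\{R(\sigma^1,\sigma^2),R(\sigma^1,\sigma^3)\}\ge\eps$ satisfy $R(\sigma^2,\sigma^3)\ge u-\eps$.
\end{proposition}

\begin{proof}
Suppose this fails for some $\eps$ and every $\delta$. There are at most $(N+1)^3$ Gram matrices. Along a subsequence, one violating Gram matrix is thus realized in $\GS_\delta^3$ with probability at least $N^{-4}$. By Gaussian concentration, the maximum of $\sum_aH(\sigma^a)$ under this constraint is w.h.p.\ at least $N(3F_\infty-3\delta-o(1))$.

Apply (F3) to these three replicas with $\beta=1/\delta$. The perturbation is w.h.p.\ uniformly $o(N)$, and the entropy is at most $3N\ln2$. Hence a sample lies in $\GS_{7\delta}^3$ w.h.p. Both Theorem~\ref{thm:spectral}(b) and Lemma~\ref{lem:cycle} now apply to $\E\langle B_k^{11}\rangle$.

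Let $\delta\to0$, with meshes that tend to zero sufficiently fast, and pass to a subsequence. We obtain a sequence of data $(a_p,y_p)$ such that $X_1\preceq2I$ and $X_1$ converges. The self-overlap converges to a matrix $Q^*$ with $u=\min(Q^*_{12},Q^*_{13})\ge\eps$ and $Q^*_{23}\le u-\eps$. For every polynomial $f$,
\begin{equation}\label{eq:match}
L(f):=\sum_p\Delta_p(f)\ \longrightarrow\ \Big(\sgn Q^*_{ab}\int_0^{|Q^*_{ab}|}f'(\chi_\infty(s))\,ds\Big)_{a,b\le3}\ .
\end{equation}
By Eq.~\eqref{eq:HS}, $\|L(f)\|_F\le\sup_{[0,2]}|f'|\sum_p\|a_p\|_F\le3\sup_{[0,2]}|f'|$. So Eq.~\eqref{eq:match} extends to all smooth $f$.

The function $\chi_\infty$ is strictly decreasing. We can therefore choose a closed interval $I\subset(u-\eps,u)$ of positive length such that $|Q^*_{23}|\notin I$ and $\chi_\infty(I)$ contains no eigenvalue of $\lim X_1$. Let $f\ge0$ be smooth, nonzero, and supported inside $\chi_\infty(I)$. Eventually $f$ vanishes near the spectrum of $X_1$, and then $\Delta_0(f)=0$ and $f(X_1)=0$. Summation by parts gives
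\begin{equation}\label{eq:negative}
L(f)=-\sum_{p=2}^r\Big(\frac1{y_{p-1}}-\frac1{y_p}\Big)f(X_p)\preceq0\ .
\end{equation}
The limit in Eq.~\eqref{eq:match}, however, equals
\[
\alpha\begin{pmatrix}1&1&1\\1&1&\xi\\1&\xi&1\end{pmatrix},\qquad \xi\in\{0,-1\}\ ,\qquad
\alpha=\int_If'(\chi_\infty)\,ds=\int_If(\chi_\infty)\,d\Big(\frac1{\gamma_\infty}\Big)\ .
\]
Since $\gamma_\infty$ is strictly increasing, $\alpha<0$. The quadratic form of this limit at $(2,-1,-1)$ is $\alpha(2\xi-2)>0$. This contradicts Eq.~\eqref{eq:negative}.
\end{proof}

\section{Contraction of the near-ground states}\label{sec:Contraction}

From now on $h=0$. We move a near-ground state inward to one of its ancestors and then push that ancestor back outward. Lowering the level of the ancestor to zero will give the homotopy.

\subsection{Outward continuation}

For $x\in\mathbb R^N$ let $\hat\mu_x=(2N)^{-1}\sum_i(\delta_{x_i}+\delta_{-x_i})$. We call $(t,x)\in[0,1)\times[-1,1]^N$ \emph{$\theta$-admissible} if
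\begin{equation}
W_1(\hat\mu_x,\mu_t)\le\theta\ ,\qquad H(x)\ge N\big(e(t)-\theta\big)\ ,
\end{equation}
where $W_1$ is the Wasserstein distance. The pair $(0,0)$ is admissible for every $\theta$.

\begin{lemma}\label{lem:continue}
For every $\eps>0$ there are $t_*\in(1-\eps,1)$, an integer $n\ge1/\eps$, numbers $\theta,\rho,c>0$, and continuous maps
\[
\A_j:[0,t_*]\times[-1,1]^N\to[-1,1]^N\ ,\qquad 0\le j\le n\ ,
\]
with $\A_n(t_*,x)=x$. The maps depend on $J$ and on an independent Gaussian input $g$. W.h.p.\ in $J$, for every $\theta$-admissible $(t,x)$ with $t\le t_*$ and every $v\in[-1,1]^N$, the following hold with $g$-probability at least $1-e^{-cN}$. We write $t_j=t+j(t_*-t)/n$ and $\tau=\sgn\A_n(t,x)\in\Sigma_N$.

(i) Each pair $(t_j,\A_j(t,x))$ is $\eps$-admissible, and $|R(\tau,\A_j(t,x))-t_j|\le\eps$.

(ii) $\tau\in\GS_\eps$ and $|R(\tau,v)-R(x,v)|\le\eps$.

(iii) $\A_n(t',x')\in\LS_\eps$ for all $(t',x')$ in the domain with $|t'-t|\le\rho$ and $\|x'-x\|\le\rho$.
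\end{lemma}

The proof is in Appendix~\ref{sec:App-continue}. The starting point may depend on $J$ in an arbitrary way. This is essential, because the ancestors will be obtained without an algorithm.

\subsection{Existence and uniqueness of ancestors}

We call $x$ a \emph{$\theta$-ancestor of $\sigma$ at level $t$} if $(t,x)$ is $\theta$-admissible and $|R(x,\sigma)-t|\le\theta$. Admissibility implies $\|x\|^2\le t+2\theta$.

\begin{lemma}\label{lem:ancestors}
Fix $\bar t<1$.

(a) For every $t\le\bar t$ and $\theta>0$ there is $\delta>0$ such that w.h.p.\ each $\sigma\in\GS_\delta$ has a $\theta$-ancestor at level $t$.

(b) For every $\rho>0$ there is $\theta>0$ such that w.h.p., for all $\sigma\in\GS_\theta$ and $t\le\bar t$, any two $\theta$-ancestors of $\sigma$ at level $t$ are within distance $\rho$.
\end{lemma}

\begin{proof}
(a) Define
\[
b(\sigma,J)=\max\big\{H(x)/N:\ x\in[-1,1]^N,\ W_1(\hat\mu_x,\mu_t)\le\theta,\ |R(x,\sigma)-t|\le\theta\big\}\ .
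\]
The constraint set does not depend on $J$. It is nonempty for large $N$, as the construction below shows. Thus $b$ is an observable for signed permutations, which act transitively on $\Sigma_N$. By Lemma~\ref{lem:zero}(b), there is $\delta$ such that w.h.p.\ $b$ varies by at most $\theta/2$ on $\GS_\delta$.

Apply Lemma~\ref{lem:continue} at $(0,0)$ with a much smaller accuracy, and choose $t_j$ nearest to $t$. Since $\mu_t$ and $e(t)$ are continuous, (i) and (ii) give one $\tau\in\GS_\delta$ with $b(\tau,J)\ge e(t)-\theta/2$. Hence $b\ge e(t)-\theta$ on all of $\GS_\delta$.

(b) Put $\alpha=\rho^2/20$, and let $\delta$ be given by Proposition~\ref{prop:three} for accuracy $\alpha$. Apply Lemma~\ref{lem:continue} with $\eps=\min(\alpha,\delta,1-\bar t)$, and take $\theta\le\eps$ below its admissibility threshold. Let $x,x'$ be two $\theta$-ancestors. If $t\le3\alpha$, then $\|x-x'\|^2\le4(t+2\theta)\le\rho^2$.

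Suppose $t>3\alpha$. Continue from $x$ and use (ii) for both $v=\sigma$ and $v=x'$. This gives $\tau\in\GS_\delta$. Next continue from $x'$ with a new input, and use (ii) for $v=\sigma$ and $v=\tau$. This gives $\tau'\in\GS_\delta$. We have
\[
R(\sigma,\tau),\ R(\sigma,\tau')\ge t-2\alpha\ ,\qquad |R(\tau,\tau')-R(x,x')|\le2\alpha\ .
\]
Proposition~\ref{prop:three} yields $R(\tau,\tau')\ge t-3\alpha$. Thus $R(x,x')\ge t-5\alpha$, and $\|x-x'\|^2\le14\alpha\le\rho^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contract}}

We may assume $\eps\le1$. Put $\eps_1=(\eps/13)^2$. Lemma~\ref{lem:continue} with accuracy $\eps_1$ gives $t_*,n,\theta_1,\rho,c$. Lemma~\ref{lem:ancestors}(b) with $\bar t=t_*$ and this $\rho$ gives $\theta_2$.

Choose $\theta_3\le\min(\eps_1,\theta_1,\rho,\rho^2/3)$ so small that the following holds. If $\|\sigma-\sigma'\|\le2\theta_3$ and $|t-t'|\le2\theta_3$, then every $\theta_3$-ancestor of $\sigma'$ at level $t'$ is a $\theta_2$-ancestor of $\sigma$ at level $t$. Let $\mathcal T\subset[0,t_*]$ be a finite grid of mesh less than $\theta_3$ that contains both endpoints.

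By Lemmas~\ref{lem:zero}(a) and~\ref{lem:ancestors}(a), there is $\delta'\le\theta_2$ such that w.h.p.\ $|\GS_{\delta'}|\le e^{cN/2}$ and each $\sigma\in\GS_{\delta'}$ has a $\theta_3$-ancestor $m_{t,\sigma}$ at each level $t\in\mathcal T$. By Lemma~\ref{lem:zero}(c), there is $\delta\le\eps_1$ such that w.h.p.\ each point of $\LS_\delta$ is at distance less than $\theta_3$ from $\GS_{\delta'}$.

Fix $J$ for which all these statements hold. By a union bound, there is a single input $g$ for which Lemma~\ref{lem:continue}(iii) holds at $(0,0)$ and at all the points $(t,m_{t,\sigma})$. Fix this input too.

The sets $\{(s,x):|s-t|<\theta_3,\ \|x-\sigma\|<\theta_3\}$, with $t\in\mathcal T$ and $\sigma\in\GS_{\delta'}$, cover $[0,t_*]\times\LS_\delta$. Take a subordinate partition of unity $\psi_{t,\sigma}$ and define
\begin{equation}
m(s,x)=\sum_{t,\sigma}\psi_{t,\sigma}(s,x)\,m_{t,\sigma}\ .
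\end{equation}
If $(t,\sigma)$ contributes at $(s,x)$, all contributing points are $\theta_2$-ancestors of $\sigma$ at level $t$. They lie within $\rho$ of $m_{t,\sigma}$, and so does their convex combination. By (iii),
\begin{equation}\label{eq:homotopy}
\A_n\big(s,m(s,x)\big)\in\LS_{\eps_1}\qquad\text{for all }(s,x)\in[0,t_*]\times\LS_\delta\ .
\end{equation}

The homotopy has three stages.

First, move $x$ along a straight line to $m(t_*,x)=\A_n(t_*,m(t_*,x))$. Each point contributing at $s=t_*$ satisfies $\|m_{t,\sigma}-\sigma\|^2\le1-t+4\theta_3\le6\eps_1$. Thus $\|m(t_*,x)-x\|\le4\sqrt{\eps_1}$, and the segment stays in $\LS_{\delta+12\sqrt{\eps_1}}\subset\LS_\eps$.

Second, lower $s$ from $t_*$ to $0$ in Eq.~\eqref{eq:homotopy}.

Third, follow $\A_n(0,\lambda m(0,x))$ as $\lambda$ decreases from $1$ to $0$. Since $\|m(0,x)\|^2\le3\theta_3\le\rho^2$, property (iii) at $(0,0)$ keeps this path in $\LS_{\eps_1}$. It ends at $\A_n(0,0)$, which does not depend on $x$.\hfill$\square$

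\section{Summary and conclusions}\label{sec:Conclusions}

We started from two questions of Ref.~\cite{Janis}: 1) Can the Parisi order parameter be found without averaging over the couplings? 2) Is the low-temperature phase space simply connected?

The first answer is yes, at every positive temperature and field, and also at zero temperature in zero field. One configuration suffices. The quantities in Eq.~\eqref{eq:moments} are self-averaging and determine the order parameter, although they involve no second replica.

The second answer is yes at zero temperature and zero field, in the sense of Theorem~\ref{thm:contract}. If an arbitrarily small loss of energy per spin is allowed, all sufficiently good states can be contracted to one point simultaneously. The proof uses the continuous hierarchy of the Parisi solution twice. The identity $\E\,\Phi_{xx}^2=1$ permits the outward continuation, and the strict increase of $\gamma_\infty$ makes ancestors unique.

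We have not proved a contraction theorem for TAP states at positive temperature or in a field. Our arguments also give no rate for $\delta$ in terms of $\eps$, and hence no estimate of the subextensive barriers.

\begin{appendix}

\section{Sums over self-avoiding walks}\label{sec:App-walks}

Let $D$ be a diagonal matrix, let $\tr=N^{-1}\Tr$, and put $\kappa=\tr D^2$. Define
\begin{equation}
P_{-1}=0\ ,\qquad P_0=D\ ,\qquad P_{k+1}=D\big(JP_k-(\tr D)P_{k-1}\big)\ .
\end{equation}
The subtraction removes immediate returns. These polynomials play the role of the self-avoiding walks in the expansion of the TAP susceptibility in Appendix~B of Ref.~\cite{Janis}. For a fixed integer $K$ put
\begin{equation}\label{eq:T}
z=\sum_{k=0}^K\kappa^k\ ,\qquad T(D)=z^{-1/2}\sum_{k=0}^KP_k\ .
\end{equation}

\begin{lemma}\label{lem:walks}
Uniformly over diagonal $D$ with entries in a fixed bounded interval, the matrix $T=T(D)$ satisfies, in probability,
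\begin{equation}\label{eq:walks}
\frac1N\sum_i\big|(TT^T)_{ii}-D_{ii}^2\big|\to0\ ,\qquad
\frac12\tr(T^TJT)-\Big(1-\frac1z\Big)\tr D\to0\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be diagonal with entries in $[-1,1]$. First take $D$ and $E$ deterministic. Then $J$ is asymptotically a semicircular element free from them \cite{AGZ}.

We realize this limit on $\bigoplus_{k\ge0}\mathcal K^{\otimes(k+1)}$, where $\mathcal K$ is the $L^2$ space of the diagonal entries \cite{Shlyakhtenko}. Diagonal matrices multiply the first factor, $J=\ell+\ell^*$ with $\ell\xi=1\otimes\xi$, and $\tr$ is the expectation in the vector $1\in\mathcal K$. For $k\ge1$,
\[
JD^{\otimes(k+1)}=1\otimes D^{\otimes(k+1)}+(\tr D)\,D^{\otimes k}\ ,
\]
and the last term is absent for $k=0$. By induction, $P_k1=D^{\otimes(k+1)}$. Hence
\begin{equation}\label{eq:free}
\tr(P_l^TEP_k)=\delta_{kl}\,\kappa^k\tr(ED^2)+o(1)\ ,\qquad
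\tr(P_l^TJP_k)=\delta_{|k-l|,1}\,\kappa^{\max(k,l)}\tr D+o(1)\ .
\end{equation}
Passing to subsequences along which the empirical law of $(D_{ii},E_{ii})$ converges shows that this holds for every deterministic sequence.

To obtain uniformity, truncate the spectrum of $J$ to $[-3,3]$. By Eq.~\eqref{eq:HS}, the traces become $O(N^{-1/2})$-Lipschitz in the Frobenius norm. A fixed deviation from the mean then has probability at most $2e^{-cN^2}$. The traces are also Lipschitz in $(D,E)$ for the supremum norm, in which a net has $e^{O(N)}$ points. Thus Eq.~\eqref{eq:free} holds for all $D$ and $E$ simultaneously.

Summing over $k$ and $l$ gives the second claim, as well as $\tr(T^TET)=\tr(ED^2)+o(1)$. The choice $E_{ii}=\sgn[(TT^T)_{ii}-D_{ii}^2]$ gives the first claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:continue}}\label{sec:App-continue}

The construction is a variant of the ascent methods of Refs.~\cite{Subag,Montanari,JSS}. Fix $\eps_0$, to be taken small in terms of $\eps$. By Eq.~\eqref{eq:e1}, we can choose $t_*$ with $1-t_*\le\eps_0$ and $F_\infty-e(t_*)\le\eps_0$. Take $K\ge1/\eps_0$ in Eq.~\eqref{eq:T}.

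\emph{Definition of the maps.} For $t\le t_*$ define $d$ by $d(t,\Phi_x(t,y))=\Phi_{xx}(t,y)$, and put $d(t,a)=0$ for $|a|\ge1$. The derivative $\partial_a(d^2)=2\Phi_{xxx}$ is bounded. Also $\Phi_{xx}(t,\pm\infty)=0$, since $\Phi_{xx}$ is integrable and Lipschitz in $y$. Hence $d$ is bounded, uniformly continuous, even in $a$, and H\"older continuous in $a$ with exponent $1/2$.

Let $g_0,\dots,g_{n-1}$ be independent standard Gaussian vectors. With $\eta=(t_*-t)/n$ and $x_0=x$, set
\begin{equation}
x_{j+1}=x_j+\sqrt\eta\,T(D_j)\,g_j\ ,\qquad D_j=\mathrm{diag}\big(d(t_j,x_{j,i})\big)_{i\le N}\ .
\end{equation}
Let $\A_j(t,x)$ be the projection of $x_j$ on $[-1,1]^N$. These maps are continuous, and $\A_n(t_*,x)=x$.

\emph{The scalar scheme.} The equation $dM=d(s,M)\,dW$ has a unique solution for every initial law, by the Yamada-Watanabe theorem \cite{YW}. Let $\Pi_j$ be its Euler kernel, which sends $a$ to the normal law with mean $a$ and variance $\eta\,d(t_j,a)^2$. Put $\omega_j=\hat\mu_x\Pi_0\cdots\Pi_{j-1}$.

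If $n$ is large and $\theta\le\eps_0$ is small, then for all $\theta$-admissible starting points and all $j$,
\begin{equation}\label{eq:Euler}
W_1(\omega_j,\mu_{t_j})\le\eps_0\ ,\qquad
\Big|\int d(t_j,\cdot)\,d\omega_j-e'(t_j)\Big|\le\eps_0\ ,\qquad
\Big|\int d(t_j,\cdot)^2\,d\omega_j-1\Big|\le\eps_0\ .
\end{equation}
Indeed, take any sequence with $n\to\infty$, $\theta\to0$, and starting times converging to some $t$. The Euler chains are tight and have bounded second moments. Every limit solves the martingale problem with initial law $\mu_t$ \cite{SV}, so it has the law of $M$. Equation~\eqref{eq:Euler} follows from (F4). We also take $n\ge1/\eps$ so large that the Riemann sums of $e'$ have error at most $\eps_0$.

\emph{One step in $\mathbb R^N$.} Assume $\|g_j\|\le2$ for all $j$, which fails with exponentially small probability. The norms $\|T(D_j)\|_{\rm op}$ and $\|x_j\|$ are then bounded independently of $N$. Fix $\alpha>0$ and condition on $g_0,\dots,g_{j-1}$. Except with exponentially small probability,
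\begin{subequations}\label{eq:step}
\begin{align}
W_1(\hat\mu_{x_{j+1}},\hat\mu_{x_j}\Pi_j)&\le\alpha\ ,\\
\big|\|x_{j+1}\|^2-\|x_j\|^2-\eta\kappa_j\big|&\le\alpha\ ,\\
\big|[H(x_{j+1})-H(x_j)]/N-\eta(1-1/z_j)\tr D_j\big|&\le\alpha\ ,\\
|R(w,x_{j+1}-x_j)|&\le\alpha\qquad(w=v,\A_0,\dots,\A_j)\ .\label{eq:step-orth}
\end{align}
\end{subequations}
Here $\kappa_j$ and $z_j$ belong to $D_j$. The last three bounds follow from Lemma~\ref{lem:walks} and concentration of Gaussian linear and quadratic forms.

For the first bound, the average of a Lipschitz test function over the coordinates of $x_{j+1}$ is $O(N^{-1/2})$-Lipschitz in $g_j$. Its mean involves only $x_j$ and the variances $\eta(TT^T)_{ii}$, which are controlled by Eq.~\eqref{eq:walks}. Finitely many test functions suffice, because laws with a given bound on the second moment form a compact set for $W_1$. All constants are uniform in the starting point.

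\emph{Properties (i) and (ii).} On that compact set the Euler kernels act uniformly continuously. For small $\alpha$, Eq.~\eqref{eq:Euler} therefore holds with $\hat\mu_{x_j}$ in place of $\omega_j$ and $2\eps_0$ in place of $\eps_0$. We also require $n\alpha\le\eps_0$.

The geometric sum satisfies $1/z_j\le|1-\kappa_j|+1/(K+1)\le3\eps_0$, and $\tr D_j\le\sqrt{\kappa_j}\le2$. Summing Eqs.~\eqref{eq:step} gives
\[
\|x_j\|^2=t_j+O(\eps_0)\ ,\qquad H(x_j)/N\ge e(t_j)-O(\eps_0)\ ,
\]
with absolute constants. Projection does not increase the $W_1$ distance to $\mu_{t_j}$, so $\|\A_j\|^2=t_j+O(\eps_0)$ as well. Consequently
\[
\|x_j-\A_j\|^2\le\|x_j\|^2-\|\A_j\|^2=O(\eps_0)\ ,\qquad \|\tau-\A_n\|^2\le1-\|\A_n\|^2=O(\eps_0)\ .
\]
Together with Eq.~\eqref{eq:step-orth}, this proves (i) and (ii) with errors $O(\sqrt{\eps_0})$.

\emph{Property (iii).} Let $u$ be the result of applying to $g_j$ a word of length at most $2K+1$ in $J$ and $D_j$, possibly the empty word. Given the past, $u$ is Gaussian with bounded covariance. For each $\alpha_j>0$ there is thus $L_j\ge1$ such that $\|(|u|-L_j)_+\|\le\alpha_j$ for all these words, except with exponentially small probability.

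Let $D'$ be any diagonal matrix with entries in the range of $d$, and put $r_j^2=\tr(D'-D_j)^2$. On the event just described,
\[
\|(D'-D_j)u\|\le L_jr_j+\alpha_j\sup d\ .
\]
We replace $D_j$ by $D'$ in each word, one factor at a time and starting from the left. The scalar coefficients in $T$ change by $O(r_j)$. Hence
\[
\|T(D')g_j-T(D_j)g_j\|\le C(L_jr_j+\alpha_j)
\]
simultaneously for all $D'$, with $C$ independent of $N$ and $\alpha_j$.

Now let $D'$ belong to the trajectory $x'_j$ started from $(t',x')$. Since $d$ is bounded and uniformly continuous, $r_j$ is small when $|t'-t|$ and $\|x_j'-x_j\|$ are small. For any prescribed bound on $\|x'_{j+1}-x_{j+1}\|$, we can therefore choose first $\alpha_j$, then $L_j$, and then sufficient bounds on $\|x'_j-x_j\|$ and $|t'-t|$. Doing this for $j=n-1,\dots,0$ gives $\rho>0$ such that $\|x_n'-x_n\|\le\eps_0$ whenever $|t'-t|\le\rho$ and $\|x'-x\|\le\rho$. This proves (iii), provided $\eps_0$ was chosen small enough.\hfill$\square$

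\end{appendix}

\end{document}
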